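# UNMIXING THE CRITERIA OF A CROWD VIA TRIANGLE AND LARGER QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider crowdsourced clustering when workers disagree because they sort the items by different criteria. Vinayak, Zrnic and Hassibi [1] embedded the answers to triangle queries in a 3-way tensor, which has a unique decomposition when there is one underlying clustering. If each worker follows one of $r$ clusterings, each with at most $K$ clusters, then anonymous answers estimate an average of $r$ such tensors. We ask for the largest $r$ at which this average always determines the clusterings. The answer is 3 for $K=2$, 2 for $K=3$, and 1 for $K\ge4$. More generally, we find the exact threshold for every $K$ and every odd query size, and locate it within a factor of two for even sizes. It follows that separating $r$ criteria takes queries on $\log_2 r+\min\{K/2,\log_2 r\}$ items, up to an additive 2. We also give a polynomial-time recovery algorithm that uses queries of the smallest sufficient size.

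***Index Terms*—** Crowdsourced Clustering, Triangle Queries, Mixtures of Partitions, Identifiability

## 1. INTRODUCTION

Comparison queries let untrained workers help organize a data set. A *triangle query* [2] shows a worker three items and asks which of them belong together. In [1], the five possible answers are encoded as entries of a tensor, in such a way that the noiseless tensor has a unique CP-decomposition with one term per cluster.

**Crowds with Several Criteria:** As noted in [1, 3], one worker may group birds by color and another by shape. The approach of [1] relies on such differences averaging out. But both workers may be answering correctly, and both clusterings may be of interest. Does the averaged tensor still determine them? If not, how many items must a query contain? When workers are identified, one can model each separately, as in [3]. We study anonymous answers, which are all that the tensor records.

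The closest earlier work is by Mao and Wu [4]. They showed that comparing $2\lfloor\log_2r\rfloor+2$ items at a time is necessary and sufficient to identify a mixture of $r$ *rankings*. Their halving argument gives the same sufficient size for clusterings. If workers instead report class *labels*, then $\lfloor\log_2r\rfloor+1$ items suffice, by the null design bound of Frankl and Pach [5] in the form given by Kahle [6]. Applied to all labelings of each clustering, this gives a second sufficient size, $\lfloor\log_2(rK!)\rfloor+1$. The case of edge or triangle queries with $K=2$ is the known 3-neighborliness of the cut polytope [7], and Kueng and Tropp [8] unmix two-cluster criteria under a general position assumption. Null designs have also been studied in ranked posets [9], with constraints indexed by rank rather than by the number of items.

**Our Contributions:** We determine how many criteria can be identified by queries of any odd size, for every $K$ (Sections 3.2, 3.3). In particular, the term $\log_2K!$ above can be replaced by $K/2$, and this is sharp for large $r$. We also show that listing the clusters in use is easier than grouping them into criteria (Section 3.4). Finally, we give an efficient algorithm that works up to the identifiability threshold (Section 4).

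## 2. MARGINALS: A QUICK RECAP

Let $V$ be a finite set of items, and let $\Pi_K(V)$ be the set of its partitions into at most $K$ blocks, where $K\ge2$. We write $\pi|_S$ for the restriction of a partition $\pi$ to $S\subseteq V$. The *marginal* on $S$ of a real function $f$ on partitions is
$$f_S(\sigma)=\sum_{\pi:\ \pi|_S=\sigma}f(\pi).$$
Let $p(f)$ denote the number of points at which $f$ is positive.

We say that $f$ is *balanced at* $i$ if $f_{V\setminus i}=0$. In that case the values of $f$ sum to zero. Moreover, for each $\pi\in\operatorname{supp}f$ there is a different $\pi'\in\operatorname{supp}f$ with the same restriction to $V\setminus i$. We call $\pi'$ a *move of $i$* from $\pi$.

Marginals of a function on a product set are defined in the usual way, by summing out coordinates. We will use the following known bound.

**Theorem 2.1** [5, 6] *Let $f$ be a nonzero real function on a finite product of finite sets. If all its marginals on at most $t$ coordinates vanish, then $p(f)\ge2^t$.*

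## 3. MAIN RESULTS

A *crowd* is a probability distribution $\mu$ on $\Pi_K([n])$. The partitions in its support are its *criteria*. A *$d$-query* is a set $S$ of at most $d$ items, and its answer is $\pi|_S$ for a fresh $\pi\sim\mu$. Repeating the query reveals $\mu_S$.

We say that $d$-queries *determine* $\mu$ if no other crowd on $\Pi_K([n])$ has the same marginals on all $d$-queries. The other crowd may have any number of criteria.

### 3.1. The Averaged Tensor

Let $a_S(\pi)$ be 1 if $S$ lies within one block of $\pi$, and 0 otherwise. The encoding of [1], with nonzero parameters $\alpha,\beta_1,\beta_2,\beta_3$, is
$$T^*_{ijk}(\pi)=\beta_1a_{ij}+\beta_2a_{ik}+\beta_3a_{jk}+(\alpha-\beta_1-\beta_2-\beta_3)\,a_{ijk}.\tag{3.1}$$
A crowd produces the averaged tensor $\bar{\mathbf T}=\sum_\pi\mu(\pi)\mathbf T^*(\pi)$.

We assume that $\alpha\ne\beta_1+\beta_2+\beta_3$, as holds for the rank-$K$ encodings of [1], and that the four parameters are not all equal. We have $T^*_{iij}=\beta_1+(\alpha-\beta_1)a_{ij}$, and similarly for $T^*_{iji}$ and $T^*_{jii}$. So $\bar{\mathbf T}$ gives the mean of each $a_{ij}$, and then (3.1) gives the mean of each $a_{ijk}$. These means fix the probabilities of all five answers. Thus knowing $\bar{\mathbf T}$ is equivalent to knowing the marginals on all 3-queries.

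### 3.2. The Identifiability Threshold

Let $R(d,K)$ be the smallest number of criteria in a crowd, on any number of items, that is *not* determined by $d$-queries. It is nondecreasing in $d$. Define
$$c_k=\begin{cases}2^{-k/2},&k\text{ even},\\ 3\cdot2^{-(k+3)/2},&k\text{ odd}.\end{cases}$$
This is the sequence $1,\frac34,\frac12,\frac38,\frac14,\dots$, and it satisfies
$$c_{k+2}=\tfrac12c_k,\qquad \tfrac12c_k\le c_{k+1}\le\tfrac34c_k.\tag{3.2}$$
With $\kappa=\min\{K,d+1\}$, let
$$\Phi(d,K)=\begin{cases}2^{d-1},&K=3\text{ and }d\ge4,\\ 2^dc_\kappa,&\text{otherwise}.\end{cases}$$

**Theorem 3.1** *For every $K\ge2$ and $d\ge1$, the following hold:*

1. *If $d$ is odd, then $R(d,K)=\Phi(d,K)$. This is attained by two uniform crowds with $\Phi(d,K)$ criteria each and no criterion in common.*
2. *If $d$ is even, then $\Phi(d,K)\le R(d,K)\le\Phi(d+1,K)\le2\Phi(d,K)$.*

The first values of $R(d,K)$ are shown below. The top row answers our question for $\bar{\mathbf T}$.

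| | $K=2$ | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|
| $d=3$ | 4 | 3 | 2 | 2 | 2 | 2 | 2 |
| $d=5$ | 16 | 16 | 8 | 6 | 4 | 4 | 4 |
| $d=7$ | 64 | 64 | 32 | 24 | 16 | 12 | 8 |

Let $d^*(r,K)$ be the least $d$ such that $d$-queries determine every crowd with at most $r$ criteria. Theorem 3.1 gives the least sufficient odd size exactly, and $d^*$ is that size or one less.

**Corollary 3.2** *Let $L=\log_2r+\min\{K/2,\log_2r\}$. Then $L-\frac32<d^*(r,K)\le L+2$.*

**Proof** We have $2^{d-\kappa/2}\le\Phi(d,K)\le2^{d-\kappa/2+1/2}$. Hence Theorem 3.1 gives
$$\max\left\{d-\tfrac K2,\tfrac{d-1}2\right\}\le\log_2R(d,K)\le\max\left\{d+\tfrac{3-K}2,\tfrac{d+1}2\right\}.$$
So $d>L+1$ implies $r<R(d,K)$, and $r<R(d,K)$ implies $d>L-\frac32$. ■

### 3.3. Proof of Theorem 3.1

We first construct indistinguishable crowds for odd $d$, and then prove $R(d,K)\ge\Phi(d,K)$ for all $d$. Part 2 follows from these, monotonicity in $d$, and the definition of $\Phi$.

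**Construction:** Let $d$ be odd. It suffices to find a function on $\Pi_\kappa([d+1])$ that is balanced at every item and has exactly $2\Phi(d,K)$ nonzero values, all $\pm1$. Half of these are then positive. The uniform crowds on the positive and negative supports agree on every $d$-query.

For functions $f,g$ on partitions of two disjoint sets, define $(f\times g)(\pi\cup\sigma)=f(\pi)g(\sigma)$. Set $f\times g=0$ on partitions with a block that meets both sets. If $f$ and $g$ are balanced at every item, so is $f\times g$. Support sizes multiply, and numbers of blocks add.

We use two kinds of factors.

1. On a set $S$ of even size $s\ge2$, let $E_S$ take the value $(-1)^{|B|}$ at the partition $\{B,S\setminus B\}$, where an empty block is omitted. A partition of $S\setminus i$ into at most two blocks has two extensions of this form, with opposite signs. So $E_S$ is balanced at every item. Its support has size $2^{s-1}$.
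2. On four items, let $G=E_{\{1,2\}}\times E_{\{3,4\}}-E_{\{1,3\}}\times E_{\{2,4\}}$. The four-block partition cancels, leaving six partitions with at most three blocks:
$$G=[12|34]+[13|2|4]+[1|24|3]-[13|24]-[12|3|4]-[1|2|34].$$

If $\kappa$ is even, take the product of $\kappa/2-1$ factors $E$ on pairs and one factor $E$ on $d+3-\kappa$ items. The support has size $2^{d+1-\kappa/2}$.

If $\kappa\ge5$ is odd, then $\kappa\le d$. Take $G$, together with $(\kappa-5)/2$ factors $E$ on pairs and one factor $E$ on $d+2-\kappa$ items. The support has size $3\cdot2^{d+1-(\kappa+3)/2}$.

If $\kappa=3$, take $G$ when $d=3$, and $E_{[d+1]}$ when $d\ge5$.

Each case uses $d+1$ items and at most $\kappa$ blocks, and has support size $2\Phi(d,K)$.

**Uniqueness:** We will expose items one at a time, and treat the exposed items as reference points.

Let $V=A\sqcup M$ with $|M|=m\ge1$, and call the items of $A$ *anchors*. A block is *free* if it contains no anchor. An item of $M$ is *free* in $\pi$ if its block is free, and *anchored* otherwise. A nonzero function $f$ on partitions of $V$ is an *$(m,k)$-function* if:

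- it is balanced at every item of $M$;
- all partitions in its support have the same restriction to $A$;
- each of these partitions has at most $k$ free blocks.

It is *mixed* if some item is free in one partition of the support and anchored in another. The key to the induction is a stronger bound for mixed functions.

**Lemma 3.3** *Let $f$ be an $(m,k)$-function. Then:*

*(a) $p(f)\ge2^{m-1}c_k$.*

*(b) If $f$ is mixed, then $p(f)\ge2^mc_{k+1}$.*

**Proof** We use induction on $m$. Since $f$ is nonzero and sums to zero, $p(f)\ge1$. This settles $m=1$, because $c_k\le1$, and a mixed function has $k\ge1$ and hence $2c_{k+1}\le1$.

Let $m\ge2$. To *split $f$ at* $j\in M$, group its support according to the restriction to $A\cup\{j\}$, and restrict $f$ to each group. Two partitions that agree outside an item $i\in M\setminus j$ fall in the same group. So each piece is an $(m-1,k)$-function with anchors $A\cup\{j\}$. The values of $p$ on the pieces sum to $p(f)$. If $j$ is anchored in $\pi$, then a move of $j$ takes it out of that block and so lands in a different piece.

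*Unmixed functions.* Suppose that some $j\in M$ is always anchored. Splitting at $j$ gives at least two pieces, so $p(f)\ge2\cdot2^{m-2}c_k$.

Otherwise, every item of $M$ is always free. Declare any $j\in M$ to be an anchor. This makes $f$ an $(m-1,k-1)$-function. A move of $j$ changes whether some $i\in M\setminus j$ shares its block, so the new function is mixed. By (b), $p(f)\ge2^{m-1}c_k$.

*Mixed functions.* By (3.2), it suffices to prove (b). Put $t=2^mc_{k+1}$. Split at an item $j$ that is sometimes free and sometimes anchored. Let $h$ be the piece in which $j$ is free, and let $g$ be a piece in which it is anchored. Once $j$ is an anchor, $h$ is an $(m-1,k-1)$-function. Induction and (3.2) give
$$p(g)\ge2^{m-2}c_k\ge t/3,\qquad p(h)\ge2^{m-2}c_{k-1}=t/2.$$
We therefore have $p(f)\ge t$ in each of the following cases:

1. There is a third piece. It contributes at least $t/3$.
2. All partitions in $\operatorname{supp}g$ have at most $k-1$ free blocks. Then $p(g)\ge t/2$ by (a).
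3. $g$ is mixed. Then $p(g)\ge2^{m-1}c_{k+1}=t/2$ by (b).
4. $h$ is mixed. Then $p(h)\ge2^{m-1}c_k\ge2t/3$ by (b).

Suppose that none of these holds. With anchors $A\cup\{j\}$, the set of free items is then a fixed set $F_g$ throughout $\operatorname{supp}g$, and a fixed set $F_h$ throughout $\operatorname{supp}h$. Let $D=F_g\setminus F_h$.

Take any $\pi\in\operatorname{supp}g$. A move of $j$ from $\pi$ lands in $\operatorname{supp}h$. Either $j$ becomes a singleton, in which case $D=\emptyset$, or $j$ joins a free block of $\pi$, in which case that block is $D$.

Since case 2 fails, some $\pi\in\operatorname{supp}g$ has $k$ free blocks. For this $\pi$ the first option is impossible, as it would create $k+1$ blocks disjoint from $A$. Hence $D\ne\emptyset$, and so $D$ is a block of *every* partition in $\operatorname{supp}g$.

Now take $i\in D$. A partition that has $D$ as a block is determined by its restriction to $V\setminus i$. So $\operatorname{supp}g$ contains no move of $i$, although $g$ is balanced at $i$. This is a contradiction. ■

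For three blocks, the saving provided by $G$ is special to four items.

**Lemma 3.4** *Let $|V|=s\ge5$. If $f\ne0$ is supported on $\Pi_3(V)$ and balanced at every item, then $p(f)\ge2^{s-2}$.*

**Proof** The support contains at least two partitions. So some two items, say 1 and 2, are together in one of them and apart in another. Let $g$ and $h$ be the corresponding pieces of $f$. Take $\{1,2\}$ as anchors, and put $m=s-2\ge3$. Then $g$ is an $(m,2)$-function, so $p(g)\ge2^{m-2}$.

When 1 and 2 are apart, each other item has one of three *positions*: with 1, with 2, or in the third block, denoted $*$. Thus $h$ is a function on $\{1,2,*\}^m$ that sums to zero along each coordinate. Suppose some item takes all three positions in $\operatorname{supp}h$. Theorem 2.1, applied to the three slices, gives $p(h)\ge3\cdot2^{m-2}$. Hence $p(f)\ge2^m$.

Otherwise, each item takes exactly two positions, which we call its *type*. By balance, $\operatorname{supp}h$ is the full product of the types, and changing one coordinate changes the sign of $h$.

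We claim that if an item $i$ has type $\{1,*\}$, then all the other $m-1$ items have type $\{2,*\}$.

First, $i$ is never with 1 and 2 in $\operatorname{supp}g$. If it were, a move of 1 would give a partition in $\operatorname{supp}h$ with $i$ in position 2. Next, choose $\pi\in\operatorname{supp}h$ in which $i$ is the only item in position 1. A move of 2 from $\pi$ keeps $i$ with 1, so it must stay in $\operatorname{supp}h$. Such a move exchanges the items in position 2 with those in position $*$. Every item other than $i$ therefore takes both of these positions, which proves the claim.

The claim also holds with 1 and 2 exchanged. Since $m\ge3$, the two versions together rule out both $\{1,*\}$ and $\{2,*\}$. So every item has type $\{1,2\}$.

Now $h$ has $2^{m-1}$ values of each sign, and the partitions in its support have distinct restrictions to $V\setminus2$. Balance at 2 matches each negative value of $h$ with a different positive value of $g$. Hence $p(f)\ge2^{m-1}+2^{m-1}=2^m$. ■

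To finish, let $\mu\ne\nu$ agree on all $d$-queries, and let $\mu$ have $r$ criteria. Choose an inclusion-minimal set $S$ with $f:=\mu_S-\nu_S\ne0$. Then $s=|S|\ge d+1$, the function $f$ is balanced at every item, and $p(f)\le r$. Lemma 3.3(a), with no anchors, gives
$$r\ge2^{s-1}c_{\min\{K,s\}}\ge2^dc_\kappa.$$
The second inequality holds because the middle expression is nondecreasing in $s$, by (3.2). If $K=3$ and $d\ge4$, Lemma 3.4 gives $r\ge2^{d-1}$. Thus $r\ge\Phi(d,K)$ in all cases. ■

### 3.4. Recovering Only the Clusters

The *cluster list* of a crowd assigns to each nonempty set $C$ the probability $w_\mu(C)$ that $C$ is a block of $\pi\sim\mu$. It does not record which clusters belong to the same criterion.

**Theorem 3.5** *For every $K$, $d$-queries determine the cluster list of any crowd with fewer than $2^{d-1}$ criteria. For odd $d$, this bound is sharp.*

**Proof** Suppose that $\mu$ and $\nu$ agree on all $d$-queries, and that $u=w_\mu-w_\nu$ is nonzero at some set containing an item $i$. For every $d$-query $S\ni i$,
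$$\sum_{C\supseteq S}u(C)=\mathbb E_\mu a_S-\mathbb E_\nu a_S=0.$$
Identify the sets containing $i$ with $\{0,1\}^{n-1}$. By inclusion–exclusion, all marginals of $u$ on at most $d-1$ of these coordinates vanish. By Theorem 2.1, $u$ is positive at $2^{d-1}$ or more sets containing $i$. Each is a block of a different criterion of $\mu$, so $\mu$ has at least $2^{d-1}$ criteria.

For odd $d$, the two crowds given by $E_{[d+1]}$ have $2^{d-1}$ criteria each. One uses only clusters of even size, and the other only clusters of odd size. ■

### 3.5. Discussion

1. The tensor $\bar{\mathbf T}$ determines the cluster list of any three criteria. For $K\ge3$, the averaged adjacency matrix can fail at two. It confuses $\frac13[123]+\frac23[1|2|3]$ with the uniform crowd on $12|3$, $13|2$ and $1|23$.
2. The examples do not depend on small clusters. Replace each item by any number of copies that always stay together. A $d$-query meets at most $d$ of these classes, so the crowds remain indistinguishable.
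3. The examples also survive any noise whose law depends only on the noiseless answer. This includes the triangle and conditional block models of [1, 2].
4. The positive and negative parts of a linear dependence among the tensors $\mathbf T^*(\pi)$ give two indistinguishable crowds. So, for $n\ge4$, this family of vectorized tensors has Kruskal rank $2R(3,K)-1$. The value is 7 for $K=2$, 5 for $K=3$, and 3 for $K\ge4$.
5. Theorem 2.1, applied to the coordinates $a_{ij}$, gives $R(d,K)\ge2^{\lfloor d/2\rfloor}$. By Theorem 3.1, equality holds when $K\ge d+2$. With no bound on $K$, the required query size is therefore exactly $2\lfloor\log_2r\rfloor+2$, as for rankings [4]. The product of pairs used here is the analogue of the construction for rankings.

## 4. RECOVERY ALGORITHM

Asking every $d$-query would take on the order of $n^d$ queries for fixed $d$. In this section we show that a number linear in $n$ is enough.

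### 4.1. Unmixing via Linear Programming

Assume first that a query $S$ returns $\mu_S$ exactly. We insert the items one at a time, as in [4, 10]. Given $\mu_{[t-1]}$, we compute $\mu_{[t]}$ as follows.

1. Let $\mathcal P$ be the polytope of crowds $\nu$ on $\Pi_K([t])$ with $\nu_{[t-1]}=\mu_{[t-1]}$.
2. If $\mathcal P$ is a single point, return it.
3. Call $S\subseteq[t]$ *unresolved* if $\nu_S$ is not constant over $\nu\in\mathcal P$. Starting from $[t]$, delete items until reaching a minimal unresolved set $S$.
4. Query $S$, add the constraint $\nu_S=\mu_S$ to $\mathcal P$, and go to step 2.

The algorithm needs to know $K$, but not $r$.

**Theorem 4.1** *Let $\mu$ have $r$ criteria. The algorithm recovers $\mu$ with at most $nr(K-1)$ queries, each of size at most $d^*(r,K)$. For rational weights, its running time is polynomial in $n$, $r$, $K$ and their bit length.*

**Proof** The polytope $\mathcal P$ always contains $\mu_{[t]}$. Consider a set $S$ chosen in step 3. Some $\nu\in\mathcal P$ has $\nu_S\ne\mu_S$, and by minimality $\nu$ and $\mu$ agree on every proper subset of $S$. If $|S|>d^*(r,K)$, then $\mu_S$ would be a crowd with at most $r$ criteria that is not determined by $d^*(r,K)$-queries. This is impossible.

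Each criterion of $\mu_{[t-1]}$ has at most $K$ extensions. So $\mathcal P$ involves at most $rK$ variables and starts with dimension at most $r(K-1)$. Each query lowers this dimension, which gives the bound on the number of queries.

The affine hull of $\mathcal P$ can be computed by linear programming, after which testing a set in step 3 is linear algebra. Supersets of unresolved sets are unresolved, so one pass over the items finds a minimal one. ■

### 4.2. A Finite Pool of Workers

Suppose that each question goes independently to a uniformly random member of a pool of $W$ workers, where $W$ is known. All answer probabilities are then multiples of $1/W$. Ask each query
$$N=\left\lceil2W^2\ln(2nKW^2/\delta)\right\rceil$$
times, and round the observed frequencies to multiples of $1/W$.

By Hoeffding's inequality, a given frequency is rounded incorrectly with probability at most $2e^{-N/(2W^2)}$. The error-free run makes at most $nrK$ queries, each with at most $r\le W$ possible answers. A union bound shows that $nrKN$ anonymous answers recover all the criteria and their weights exactly, with probability at least $1-\delta$.

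## 5. CONCLUSION AND FUTURE WORK

We studied when anonymous comparison queries determine the different clusterings used by a crowd. We found the exact threshold for the averaged triangle tensor and for every odd query size, and gave an efficient algorithm that works at the optimal size. For even sizes our bounds can differ by a factor of two, which can leave the optimal size undecided between two consecutive integers. Closing this gap remains open, as does finding the optimal number of answers when workers also make mistakes.
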